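# Weak Directions in Binary Multilayer Latent Space Networks: Sharp Thresholds for Inference and a Low-Degree Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiased inference for the interaction matrices of a multilayer latent space network assumes that every latent direction is strong. We determine how far this assumption can be relaxed for logistic and probit networks with $n$ vertices, $m$ layers, latent dimension at most $d$, where $d\ge2$, and bounded edge parameters. The target is the layer-averaged interaction along a given balanced contrast. For fixed $m$ and $d$ and bounded latent positions, asymptotically normal inference at rate $1/n$ is possible when the lower bound $\lambda$ on the absolute eigenvalues satisfies $\sqrt n\lambda\to\infty$, and is impossible for every method when $\sqrt n\lambda\to0$. With no eigenvalue bound and $md=o(n)$, it is possible at rate $1/(n\sqrt m)$ if and only if $d^2/m\to0$. For $d\le m$ and $md\le n$, the minimax rate is $1/(n\sqrt m)+d/(mn)$. Low-degree methods cannot use the layers fully: if $D\le m\le n$ and $d^6\le n\sqrt m$, every polynomial estimator of degree $D$ has worst-case error at least of order $d/\{n\sqrt{m(d+D)}\}$.

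## 1 Introduction

When several networks are recorded on the same vertices, one often wants a confidence interval for how strongly they express a given contrast, such as the two hemispheres of a brain. Latent space models define this quantity after adjusting for vertex activity and other latent structure. The adjustment requires a latent dimension, which the data rarely determine, because directions below the noise level cannot be seen. This article asks what such directions cost.

We observe independent edges $A_{ij}^{(t)}\sim\mathrm{Bernoulli}\{F(\theta_{ij}^{(t)})\}$ for $1\le i<j\le n$ and $t\in[m]$, where
$$\Theta^{(t)}=[\theta_{ij}^{(t)}]=\alpha^{(t)}\mathbf 1^\top+\mathbf 1\alpha^{(t)\top}+XR^{(t)}X^\top,\qquad X^\top\mathbf 1=0,\quad X^\top X=nI_d. \tag{1.1}$$
The positions $X$ are shared, while the degree effects $\alpha^{(t)}$ and the symmetric interaction matrices $R^{(t)}$ vary freely with $t$ (Zhang et al., 2020). For a given $h\in\{\pm1\}^n$ with $h^\top\mathbf 1=0$, the target is
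$$\tau=\frac1m\sum_{t=1}^m\tau_t,\qquad \tau_t=\frac{h^\top XR^{(t)}X^\top h}{n^2}=\frac{h^\top\Theta^{(t)}h}{n^2}.$$

Xie and Huang (2026, Theorem 4.3) proved that the maximum likelihood estimator of $R^{(t)}$ is asymptotically normal at rate $1/n$ after a bias correction. They take $d$ fixed and known, let $m$ grow slowly, and require all eigenvalues of all $R^{(t)}$ to exceed a constant in modulus (their Assumption 2(ii)). The last condition is hard to check. In their connectome analysis, the held-out error kept falling up to the largest dimension tried. When $h\in\mathrm{Span}(X)$, $\tau_t$ is their hemispheric coefficient, and their comparison of strains is a difference of two averages like $\tau$.

A weak direction matters even when it is unrelated to $h$. Through the curvature of $F$, it attenuates the visible interaction by the square of its strength. In one layer, a direction of strength $cn^{-1/2}$ cannot be reliably detected, and the resulting attenuation is as large as the standard error. Additional layers lower both the detection limit and the standard error, but at different speeds.

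We obtain three results.

1. For fixed $m$ and $d$ and bounded positions, the constant eigenvalue bound can be lowered to any $\lambda\gg n^{-1/2}$. No method gives asymptotically normal inference at rate $1/n$ if $\lambda\ll n^{-1/2}$ (Theorem 4.1).
2. For $md=o(n)$, the bound can be dropped if and only if $m\gg d^2$ (Theorem 4.2). For $d\le m$ and $md\le n$, we find the minimax rate up to constants (Theorem 4.3).
3. Suppose $d\to\infty$, $d^2\le m\le n$ and $d^6\le n\sqrt m$. Then a polynomial estimator needs degree at least of order $d^2$ to reach the parametric rate (Theorem 4.4).

The closest results are those of Xie and Huang (2026) and Liu et al. (2026), both for a fixed number of strong directions. Weak factors have been studied mainly in linear models. Zhu (2019) and Chernozhukov et al. (2023) proved lower bounds there, and Armstrong et al. (2022) built bias-aware intervals. Choi et al. (2024) allowed an overestimated rank when the nonzero singular values exceed the noise level by a logarithmic factor. Our obstruction comes from the link, and it is absent under the identity link. Attenuation by omitted variables in binary regression is classical (Gail et al., 1984). Our minimax rate resembles the one for a coefficient in sparse regression (Cai and Guo, 2017).

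Several ingredients are borrowed. Lei et al. (2024) gave one hidden direction a random sign in each layer. They showed that evidence for it accumulates like $m$ statistically, but like $\sqrt m$ for low-degree tests in the sense of Hopkins (2018) and Kunisky et al. (2019). We superpose many such directions inside a nonlinear link. The $d^2$ threshold comes from tracking their number sharply. Our estimator combines data fission (Leiner et al., 2025) with a second-order correction in the spirit of Robins et al. (2008) and Bonhomme et al. (2024).

Section 2 sets up the problem, Section 3 constructs the least favorable networks, Section 4 gives the estimator and the main theorems, and Section 5 concludes. Proofs are in the Supplementary Material.

We write $J=I_n-\mathbf 1\mathbf 1^\top/n$. The spectral, Frobenius, nuclear, largest-entry and largest-row norms are $\|\cdot\|_2$, $\|\cdot\|_{\rm F}$, $\|\cdot\|_*$, $\|\cdot\|_{\max}$ and $\|\cdot\|_{2\to\infty}$. An *array* is an $m$-tuple of symmetric $n\times n$ matrices. Inner products and Frobenius norms of arrays sum over all layers, matrix products act layer by layer, and functions and the product $\circ$ act entrywise. The edge set is $\mathcal E=\{(t,i,j):t\in[m],\,i<j\}$. A *sign* is a uniform element of $\{\pm1\}$. Limits are taken as $n\to\infty$ through even integers. Constants, including those in $\lesssim$ and $\asymp$, depend only on $F$ and on $M,C_1$ below, and on $m,d$ when these are declared fixed.

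## 2 Binary multilayer networks with weak directions

The following assumption holds throughout.

**Assumption 1.** The link $F$ is the logistic or the standard normal distribution function, and $d\ge2$.

Fix $M\ge2$ and $C_1\ge4$. Let $\mathcal P_d(M)$ be the set of arrays of the form (1.1) with $\|\Theta\|_{\max}\le M$, and write $\mathcal P_d=\mathcal P_d(M)$. The $R^{(t)}$ may be singular, so $d$ is only an upper bound on the dimension. Let $\mathcal P_{d,\lambda}\subset\mathcal P_d$ consist of the arrays that have a representation with
$$\|X\|_{2\to\infty}\le C_1\sqrt d,\qquad |\lambda_l(R^{(t)})|\ge\lambda\quad\text{for all }l\in[d],\ t\in[m].$$
Here $\lambda_l$ denotes the $l$th largest eigenvalue. For fixed $d$ and constant $\lambda>0$, these arrays satisfy the assumptions on the parameters in Xie and Huang (2026). All procedures below may be randomized.

**Definition 1.** Statistics $(\hat\tau,\hat\sigma)$ with $\hat\sigma>0$ form a *Wald pair* for a sequence of classes if there is a constant $K$ such that, along every sequence of parameters in these classes,
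$$\frac{\hat\tau-\tau}{\hat\sigma}\xrightarrow{\mathcal L}\mathrm N(0,1)\qquad\text{and}\qquad \mathbb P\Big(\hat\sigma\le\frac{K}{n\sqrt m}\Big)\to1 .$$

The constant $K$ is arbitrary, so the definition does not ask for efficiency. The *minimax radius* $\epsilon^*(\mathcal P_d)$ is the infimum of all $\epsilon$ for which some estimator satisfies $\sup_{\mathcal P_d}\mathbb P(|\hat\tau-\tau|>\epsilon)\le0.1$.

## 3 Attenuation by undetectable directions

Let $V=\{i:h_i=1\}$ and $k=d-1$. Let $u_1,\dots,u_k\in\mathbb R^n$ have independent signs on $V$ and zeros elsewhere, and let $\varepsilon_{tl}$ be further independent signs. For $\gamma>0$, let $\Pi_\gamma$ be the law of
$$\Theta^{(t)}=hh^\top+\beta\,\mathbf 1_V\mathbf 1_V^\top+\gamma\sum_{l=1}^k\varepsilon_{tl}\,u_lu_l^\top,\qquad t\in[m]. \tag{3.1}$$
Here $\beta$ is the unique solution of
$$\mathbb E\,F\Big(1+\beta+\gamma\sum_{l=1}^kz_l\Big)=F(1) \tag{3.2}$$
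for independent signs $z_l$. Let $P_\gamma$ be the marginal law of the networks, and let $P_0$ be their law when $\Theta^{(t)}=hh^\top$ for all $t$. Each single edge has the same law under $P_\gamma$ and $P_0$. The target equals $1$ under $P_0$ but is shifted under $\Pi_\gamma$. Put
$$\kappa=-\frac{F''(1)}{2F'(1)}>0,\qquad b=k\gamma^2n\sqrt m .$$

**Proposition 3.1.** *If $k\gamma\le1/2$, then $\Pi_\gamma$ is supported on $\mathcal P_d$, and*
$$\beta=\kappa k\gamma^2+O\{(k\gamma^2)^{3/2}\},\qquad \mathbb E\tau=1+\frac\beta4,\qquad \mathrm{var}(\tau)\le\frac{k\gamma^2}{mn^2}.$$
*If also $d=o(n)$ and $\gamma\to0$, then with probability tending to one $\Theta\in\mathcal P_{d,\gamma/4}$ and $h\in\mathrm{Span}(X)$. Moreover, $\max_t|\lambda_1(R^{(t)})-\tau_t|=O_p(k\gamma^2/n)$.*

Up to a constant, $b$ is therefore the shift in units of the standard error. The next two results say when the shift cannot be seen. In both, $c_0>0$ is a small constant.

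**Proposition 3.2.** *If $k\gamma\le1/2$ and $\gamma^2\le c_0/(mn)$, then*
$$\mathrm{TV}(P_\gamma,P_0)\lesssim b^2/k+b\sqrt k\,\gamma .$$

**Proposition 3.3.** *Suppose $1\le D\le m\le n$, $d^6\le n\sqrt m$ and $\gamma^2\le c_0/\{n\sqrt{m(k+D)}\}$. Then every polynomial $f$ of degree at most $D$ in the edges satisfies*
$$|\mathbb E_{P_\gamma}f-\mathbb E_{P_0}f|\le\{\mathrm{var}_{P_0}(f)\}^{1/2}.$$

The leading term in Proposition 3.2 is quadratic in $b$. A Wald pair would detect a small shift with an advantage linear in $b$. This mismatch is why one weak direction already prevents normal inference when $m$ is fixed.

## 4 Estimation and inference

### 4.1 A second-order estimator

Flip each edge independently with probability $1/3$, and call the result $\tilde A$. Given $\tilde A$, the original edges are independent, and $A_e$ has mean $F_e(\theta_e)$, where
$$F_e=\frac{o_eF}{o_eF+1-F},\qquad o_e=2^{2\tilde A_e-1}.$$
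Let $\tilde Y$ be the array with zero diagonal and entries $\tilde Y_e=3\tilde A_e-1$, so that $\mathbb E\tilde Y_e=F(\theta_e)$. With $\Psi'=F$, the pilot estimator is
$$\tilde\Theta\in\operatorname*{arg\,max}_{Z\in\mathcal P_d(M+1)}\ \sum_{t,i,j}\big\{\tilde Y_{ij}^{(t)}Z_{ij}^{(t)}-\Psi(Z_{ij}^{(t)})\big\}. \tag{4.1}$$
The feasible set is compact. Define zero-diagonal arrays $Y$ and $g$ by
$$Y_e=\frac{A_e-F_e(\tilde\theta_e)}{F_e'(\tilde\theta_e)},\qquad g_e=h_ih_j\frac{F_e''(\tilde\theta_e)}{2F_e'(\tilde\theta_e)},\qquad e=(t,i,j).$$
For an orthogonal projection $\tilde Q$ and a zero-diagonal array $Z$, set
$$\mathcal Q(Z)=\big\langle g,\ Z\circ Z-(\tilde QZ\tilde Q)\circ(\tilde QZ\tilde Q)\big\rangle .$$
This is a quadratic form in $(Z_e)_{e\in\mathcal E}$. Let $\mathcal Q^\circ$ be the same form with the monomials $Z_e^2$ deleted. The estimator and its variance estimate are
$$\hat\tau=\frac1{mn^2}\Big\{\sum_{t}h^\top(\tilde\Theta^{(t)}+Y^{(t)})h-\mathcal Q^\circ(Y)\Big\},\qquad \hat\sigma^2=\frac4{m^2n^4}\sum_{e}\frac{F_e(\tilde\theta_e)\{1-F_e(\tilde\theta_e)\}}{F_e'(\tilde\theta_e)^2}.$$

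The *pooled* estimator uses $\tilde Q=J$. The *layer-wise* estimator applies the construction to each layer alone, with $\tilde Q=J-\tilde X\tilde X^\top/n$, where $\tilde X$ holds the positions of that layer's pilot. It reports $m^{-1}\sum_t\hat\tau_t$ with variance estimate $m^{-2}\sum_t\hat\sigma_t^2$. In both cases $\hat\sigma\asymp1/(n\sqrt m)$ deterministically.

**Proposition 4.1.** *Along any sequence of parameters, $\hat\tau-\tau=\hat\sigma Z_n+\mathrm{Rem}_n$ with $Z_n\xrightarrow{\mathcal L}\mathrm N(0,1)$, in each of the following cases.*

*(i) The estimator is pooled, $\Theta\in\mathcal P_d$, $md\le n$ and $d=o(n)$. Then*
$$\mathrm{Rem}_n=O_p\Big(\frac d{mn}+\frac{\sqrt d}{n^{3/2}}\Big).$$

*(ii) The estimator is layer-wise, $m$ and $d$ are fixed, $\Theta\in\mathcal P_{d,\lambda_n}$ and $\sqrt n\lambda_n\to\infty$. Then $\mathrm{Rem}_n=o_p(1/n)$.*

Part (i) assumes neither an eigenvalue bound nor bounded positions.

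### 4.2 Sharp thresholds and the minimax rate

**Theorem 4.1.** *Let $m\ge1$ and $d\ge2$ be fixed. A Wald pair for $\mathcal P_{d,\lambda_n}$ exists if $\sqrt n\lambda_n\to\infty$. None exists if $\sqrt n\lambda_n\to0$.*

**Theorem 4.2.** *Suppose $d\ge2$ and $md=o(n)$. A Wald pair for $\mathcal P_d$ exists if and only if $d^2/m\to0$. If $d^2/m\not\to0$, none exists even for $\mathcal P_{d,\lambda_n}$ with $\lambda_n^2\,dn\sqrt m\to0$.*

**Theorem 4.3.** *For all large $n$, uniformly over $2\le d\le m$ with $md\le n$,*
$$\epsilon^*(\mathcal P_d)\asymp\frac1{n\sqrt m}+\frac d{mn}.$$

For fixed $d$, any $m\to\infty$ with $m=o(n)$ thus makes the eigenvalue condition unnecessary. The term $d/(mn)$ has the order of the number of latent coordinates divided by the number of edges. The $mn$ degree effects are at least as numerous, but they do not affect the rate.

*Remark 1.* By the last assertion of Proposition 3.1, the proofs of the lower bounds in Theorems 4.1–4.3 apply unchanged to the target $m^{-1}\sum_t\lambda_1(R^{(t)})$. This is a rotation-invariant function of the interaction matrices alone, and the eigenvalue is well separated in (3.1). So weak directions obstruct inference even on the strong eigenvalue of $R^{(t)}$.

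*Remark 2.* For Gaussian edges with the identity link, $(mn^2)^{-1}\sum_th^\top A^{(t)}h$ is exactly normal and unbiased for the off-diagonal part of $\tau$, whatever $d$ is. Our lower bounds therefore concern the binary models of Xie and Huang (2026), and not the Gaussian working model in their application.

### 4.3 Low-degree estimators

**Theorem 4.4.** *Suppose $d\ge2$, $1\le D\le m\le n$ and $d^6\le n\sqrt m$. For all large $n$, every polynomial $f$ of degree at most $D$ in the edges satisfies*
$$\sup_{\mathcal P_d}\{\mathbb E(f-\tau)^2\}^{1/2}\gtrsim\frac{d}{n\sqrt{m(d+D)}} .$$

For $D\le d$, the bound is $\sqrt d$ times the parametric rate. It falls to that rate at $D\asymp d^2$. At $D=m\ge d$, it has the order of the second term in Theorem 4.3.

For example, take $m\asymp n^{2/5}$ and $d\asymp n^{1/6}$. A Wald pair exists, yet every polynomial of degree at most $d$ loses a factor of order $n^{1/12}$. Theorem 4.4 is unconditional. Reading it as a statement about running time would require the unproved low-degree heuristic (Hopkins, 2018).

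## 5 Discussion

We have identified two sharp conditions for normal inference on an interaction coefficient in binary multilayer networks. For fixed $m$ and $d$, the eigenvalue threshold is $n^{-1/2}$. Without an eigenvalue bound, the number of layers must dominate $d^2$.

Several questions remain. We have not determined the minimax rate when $d>m$ or $md>n$, or what happens at $\lambda\asymp n^{-1/2}$. Our standard error has the optimal order, but we do not claim the likelihood-based constant. The maximization (4.1) is nonconvex, and we do not know whether some polynomial estimator attains the bound in Theorem 4.4.

# Supplementary Material

Sections A–C prove Propositions 3.1–3.3, Section D proves Proposition 4.1, and Section E proves the theorems. Section F states the standard inequalities (F1)–(F5).

Let $\mathcal E_V$ be the set of edges with both ends in $V$. For $e=(t,i,j)\in\mathcal E_V$, put $z_{el}=\varepsilon_{tl}u_{li}u_{lj}$ and $z_e=(z_{e1},\dots,z_{ek})$. Under (3.1), $\theta_e=1+\beta+\gamma\sum_lz_{el}$. Edges outside $\mathcal E_V$ are independent of the rest and have the same law under all the measures considered, so Sections B and C ignore them.

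## A Proof of Proposition 3.1

Monotonicity in (3.2) gives $|\beta|\le k\gamma$, so the entries on $V\times V$ lie in $[0,2]$. Let $U=[u_1,\dots,u_k]$ and $B=[h,JU]$. Since $J\mathbf 1_V=h/2$,
$$J\Theta^{(t)}J=B\Sigma_tB^\top,\qquad \Sigma_t=\mathrm{diag}(1+\beta/4,\gamma\varepsilon_{t1},\dots,\gamma\varepsilon_{tk}).$$
Any symmetric $Z$ equals $JZJ+\alpha\mathbf 1^\top+\mathbf 1\alpha^\top$ for some $\alpha$. Hence $\Theta\in\mathcal P_d$.

Expanding (3.2) around $1+\beta$ gives $F(1)=F(1+\beta)+O(k\gamma^2)$, so $\beta=O(k\gamma^2)$. Expanding around $1$ then gives
$$F'(1)\beta+\tfrac12F''(1)k\gamma^2=O\{(k\gamma^2)^{3/2}\}.$$
Next,
$$\tau=1+\frac\beta4+\frac\gamma{mn^2}\sum_{t,l}\varepsilon_{tl}(h^\top u_l)^2 .$$
The summands are centered and uncorrelated, and $\mathbb E(h^\top u_l)^4\le n^2$. This gives the mean and the variance.

Now let $k=o(n)$. Convergence of sample covariance matrices (F4), together with $\mathbb E\|U^\top h\|_2^2\le kn$ and $U^\top\mathbf 1=U^\top h$, gives
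$$\|B^\top B/n-\mathrm{diag}(1,I_k/2)\|_2=o_p(1).$$
So with probability tending to one, the eigenvalues of $G=B^\top B/n$ lie in $[1/4,2]$. On this event take $X=BG^{-1/2}$ and $R^{(t)}=G^{1/2}\Sigma_tG^{1/2}$. The rows of $B$ have norm at most $2\sqrt d$, so $\|X\|_{2\to\infty}\le4\sqrt d$. The singular values of $R^{(t)}$ are at least $\gamma/4$.

Finally, put $v=h/\sqrt n$ and write $J\Theta^{(t)}J/n=(1+\beta/4)vv^\top+E_t$. On the same event, $\|E_t\|_2\le2\gamma$ and
$$\max_t\|E_tv\|_2\lesssim\gamma\|U^\top h\|_2/n=O_p(\gamma\sqrt{k/n}).$$
In an orthonormal basis that starts with $v$, the matrix $J\Theta^{(t)}J/n$ has corner entry $\tau_t\ge7/8-2\gamma$. Its off-diagonal block has norm at most $\|E_tv\|_2$, and its remaining block has norm at most $2\gamma$. The Schur complement equation for the largest eigenvalue gives $0\le\lambda_1(R^{(t)})-\tau_t\lesssim\|E_tv\|_2^2$. ∎

## B Proof of Proposition 3.2

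**■ Step 1. Even sets.** Call $H\subset\mathcal E_V$ *even* if every vertex and every layer occurs in an even number of its edges. Then $\mathbb E\prod_{e\in H}z_{el}$ equals $1$ for even $H$ and $0$ otherwise. An even set has even size. It cannot have size two, because the two edges would share their layer and their ends. So **a nonempty even set has at least four edges**.

Let
$$T=\sum_{e\in\mathcal E_V}z_{e1}=\Big(\sum_t\varepsilon_{t1}\Big)\Big(\sum_{i<j}u_{1i}u_{1j}\Big).$$
By (F1) and the independence of the two factors,
$$\|T\|_{L^r}\le rn\sqrt{m\min(r,m)}. \tag{B.1}$$
Every term in the expansion of $T^r$ has nonnegative mean. The number $N_r$ of even sets of size $r$ therefore satisfies
$$N_r\le\mathbb ET^r/r!\le\big\{Cn\sqrt{m\min(r,m)}\big\}^r.$$

**■ Step 2. One direction on an arbitrary background.** Fix numbers $p_e\in[F(0),F(2)]$ and $|s_e|\le C\gamma$. Compare the product law with means $p_e$ to the mixture, over the signs of one direction $l$, of the product laws with means $p_e+s_ez_{el}$. Expand the likelihood ratio in the orthonormal basis
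$$\chi_H=\prod_{e\in H}\frac{A_e-p_e}{\sqrt{p_e(1-p_e)}}.$$
With $a=mn\gamma^2\le c_0$, the chi-square divergence is
$$\sum_{H\ne\emptyset\text{ even}}\ \prod_{e\in H}\frac{s_e^2}{p_e(1-p_e)}\le\sum_{r\ge4}(Ca)^r\Big\{\frac{\min(r,m)}m\Big\}^{r/2}\le\sum_{r\ge4}(Ca)^r\frac{r^2}{m^2}\lesssim\frac{a^4}{m^2}.$$
The total variation distance is thus $O(mn^2\gamma^4)$, uniformly in the background.

**■ Step 3. Adding the directions one at a time.** Let $P^{(l)}$ be the marginal law under (3.1) with only the first $l$ directions and with $\beta$ replaced by $l\beta/k$. Then $P^{(0)}=P_0$ and $P^{(k)}=P_\gamma$. Condition on the first $l-1$ directions, and put
$$\phi_e=1+(l-1)\beta/k+\gamma\sum_{l'<l}z_{el'}.$$
Since $z_{el}=\pm1$, we can write $F(\phi_e+\beta/k+\gamma z_{el})=p_e+s_ez_{el}$ exactly, with $p_e$ and $s_e$ as in Step 2.

Proposition 3.1 gives $\beta/k=\kappa\gamma^2+O(\sqrt k\gamma^3)$. The function $\kappa F'+F''/2$ vanishes at $1$. Hence
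$$p_e-F(\phi_e)=\gamma^2\{\kappa F'(\phi_e)+\tfrac12F''(\phi_e)\}+O(\sqrt k\gamma^3)=O\{\gamma^2(|\phi_e-1|+\sqrt k\gamma)\}.$$
By Pinsker's inequality, the product laws with means $p_e$ and $F(\phi_e)$ are within total variation distance $C[\sum_e\{p_e-F(\phi_e)\}^2]^{1/2}$. Since $\mathbb E(\phi_e-1)^2\lesssim k\gamma^2$, this bound has mean $O(n\sqrt{mk}\,\gamma^3)$. Step 2 and the convexity of total variation give
$$\mathrm{TV}(P^{(l)},P^{(l-1)})\lesssim mn^2\gamma^4+n\sqrt{mk}\,\gamma^3 .$$
Summing over $l\le k$ proves the claim. ∎

## C Proof of Proposition 3.3

Put $a=\gamma^2n\sqrt{m(k+D)}\le c_0$. The hypotheses imply $k\gamma\le1/2$. Use the basis $\chi_H$ with $p_e=F(1)$. Then $\mathbb E_{P_\gamma}\chi_H=\mathbb E\prod_{e\in H}q(z_e)$, where
$$q(z)=\frac{F(1+\beta+\gamma\sum_lz_l)-F(1)}{\sqrt{F(1)\{1-F(1)\}}}=\sum_{\emptyset\ne S\subset[k]}\hat q_S\,z_S,\qquad z_S=\prod_{l\in S}z_l .$$
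The constant term vanishes by (3.2). We prove that
$$L_r:=\sum_{|H|=r}(\mathbb E_{P_\gamma}\chi_H)^2\le(Ca)^r,\qquad 1\le r\le D. \tag{C.1}$$
For small $c_0$ this gives $\sum_{r=1}^DL_r\le1$, and the proposition follows from the Cauchy–Schwarz inequality.

**■ Step 1. Reducing the number of directions.** If $|S|=s$, then $\hat q_S$ is $2^{-s}$ times an average of $s$-fold differences with step $2\gamma$. Thus $|\hat q_S|\le C\gamma^s\sup_{[0,2]}|F^{(s)}|$. Both links are analytic near $[0,2]$, so Cauchy's estimate gives $|\hat q_S|\le s!\,(C_0\gamma)^s$.

Fix $r$, and put $x=\max(1,k/r)^{1/4}$ and $\omega=C_0x\gamma$. For small $c_0$,
$$k^6\omega^2\le C_0^2k^{13/2}\gamma^2\le C_0^2\,a\,\frac{k^6}{n\sqrt m}\le\frac14. \tag{C.2}$$

Expand $\mathbb E\prod_{e\in H}q(z_e)$ as a sum over families $(S_e)_{e\in H}$ of nonempty sets. A family contributes $\prod_e\hat q_{S_e}$ if $\{e:l\in S_e\}$ is even for every $l$, and it contributes zero otherwise. Suppose a contributing family uses $j$ directions. Nonempty even sets have at least four edges, so $4j\le\sum_e|S_e|$. The number of choices for the $j$ directions is then
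$$\binom kj\le\frac{r^j}{j!}x^{4j}\le\frac{r^j}{j!}\prod_{e\in H}x^{|S_e|}.$$
Relabel the directions as $1,\dots,j$ and drop the requirement that all of them be used. This gives
$$|\mathbb E_{P_\gamma}\chi_H|\le\sum_{j=1}^k\frac{r^j}{j!}\,\mathbb E\prod_{e\in H}q_j(z_e),\qquad q_j(z)=\sum_{\emptyset\ne S\subset[j]}w_Sz_S,\quad w_S=|S|!\,\omega^{|S|}.$$

Let primes denote an independent copy of all the signs, and let $T_j=\sum_{e\in\mathcal E_V}q_j(z_e)q_j(z_e')$. Then
$$\mathbb ET_j^r=\sum_{e_1,\dots,e_r}\Big\{\mathbb E\prod_{i\le r}q_j(z_{e_i})\Big\}^2,$$
and each $H$ of size $r$ occurs $r!$ times in this sum. Minkowski's inequality yields
$$L_r^{1/2}\le\sum_{j=1}^k\frac{r^j}{j!}\Big(\frac{\mathbb ET_j^r}{r!}\Big)^{1/2}. \tag{C.3}$$

**■ Step 2. Moments of $T_j$.** We claim that
$$\|T_j\|_{L^r}\lesssim\omega^2n\sqrt{mr}\,(j+r). \tag{C.4}$$
Write $T_j=\sum_{S,S'}w_Sw_{S'}\sum_ez_{e,S}z'_{e,S'}$. Each inner sum has the law of $T$ in (B.1). Also $\sum_{|S|=s}w_S\le(k\omega)^s$. By (C.2), the pairs with $|S|+|S'|\ge3$ have total weight $O(k^3\omega^3)=O(\omega^2)$. They contribute $O(\omega^2nr\sqrt{mr})$ to the norm.

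The pairs of singletons contribute $\omega^2\sum_t\varepsilon_t^\top W\varepsilon_t'$. Here $\varepsilon_t=(\varepsilon_{tl})_{l\le j}$ and
$$W_{ll'}=\tfrac12\{(u_l^\top u'_{l'})^2-n/2\}.$$
Given $W$, (F2) applied to $I_m\otimes W$ bounds the $L^r$ norm of the sum over $t$ by
$$C(\sqrt{rm}\,\|W\|_{\rm F}+r\|W\|_2)\lesssim\sqrt{rm}\,\|W\|_{\rm F},$$
because $r\le m$. It remains to show that $\|W\|_{\rm F}$ has $L^r$ norm $O\{n(j+r)\}$.

Let $U=[u_1,\dots,u_j]$ and $\varphi(U)=\{\sum_{l,l'}(u_l^\top u'_{l'})^4\}^{1/4}$, so that $\|W\|_{\rm F}\le\varphi^2+jn$. Given $U'$, the function $\varphi$ is convex and $\|U'\|_2$-Lipschitz, and its mean is at most $(j^2n^2)^{1/4}$. By (F3) and (F4), and since $j,r\le n$,
$$\|\varphi\|_{L^{2r}}\lesssim\sqrt{jn}+\sqrt r\,\big\|\,\|U'\|_2\big\|_{L^{2r}}\lesssim\sqrt{n(j+r)} .$$
This proves (C.4).

**■ Step 3. Completing the proof.** Insert (C.4) into (C.3). Using $r!\ge(r/3)^r$ and $(1+j/r)^{r/2}\le2^j$, we get
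$$L_r^{1/2}\le(C\omega^2n\sqrt{mr})^{r/2}\sum_{j\ge0}\frac{(2r)^j}{j!}\le(C'\omega^2n\sqrt{mr})^{r/2}.$$
Since $\omega^2\sqrt r=C_0^2\gamma^2\sqrt{\max(k,r)}$, (C.1) follows. ∎

## D Proof of Proposition 4.1

In case (ii) we work with one layer, so $m=1$ until the last step. Put $\delta=\tilde\Theta-\Theta$. Its entries are bounded. Each layer of a difference of two arrays of the form (1.1) has rank at most $2d+2$.

### D.1 The linear part of the pilot error

Let $Q=J$ in case (i). In case (ii), let $U_0=X/\sqrt n$ and $Q=J-U_0U_0^\top$. In both cases the entries of $I-Q$ are $O(1/n)$. Let $\mathcal T$ be the space of arrays with $QZQ=0$. Any $Z\in\mathcal T$ equals $(I-Q)Z+QZ(I-Q)$, so
$$\|Z\|_{\max}\lesssim n^{-1/2}\|Z\|_{\rm F}. \tag{D.1}$$

Write $\tilde Y-F(\Theta)=\xi+\Xi$, where $\Xi$ is the diagonal part. Then $\|\Xi\|_{\max}\le1$, and the $\xi_e$ are independent, centered and bounded. Let $\Lambda$ be the unique element of $\mathcal T$ for which
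$$\zeta=\xi-F'(\Theta)\circ\Lambda$$
is orthogonal to $\mathcal T$. The entries of $F'(\Theta)$ are bounded above and below, so the linear maps $\xi\mapsto\Lambda$ and $\xi\mapsto\zeta$ have bounded operator norms. By (D.1) and (F5), each entry of $\Lambda$ is sub-Gaussian with variance proxy $O(1/n)$. Consequently,
$$\|\Lambda\|_{\max}^2=O_p\Big(\frac{\log n}n\Big),\qquad \sum_{t,i,j}|\Lambda_{ij}^{(t)}|^s=O_p(mn^{2-s/2})\ \ (s=2,3,4),\qquad \sum_{t,i}(\Lambda_{ii}^{(t)})^2=O_p(m). \tag{D.2}$$

**Lemma D.1.** *Let $\Gamma=\delta-\Lambda$. Then $\|\Gamma\|_{\rm F}^2+\|\tilde Q\delta\tilde Q\|_{\rm F}^2$ is $O_p(nd)$ in case (i) and $o_p(n)$ in case (ii).*

**Proof.** **■ Step 1. A basic inequality.** Suppose that $\|\Lambda\|_{\max}\le1$ and that $\Theta^*=\Theta+\Lambda+N$ lies in $\mathcal P_d(M+1)$ for some array $N$. Put $\Delta=\tilde\Theta-\Theta^*$. The objective in (4.1) is strongly concave on the box $\{\|Z\|_{\max}\le M+1\}$, and its value at $\tilde\Theta$ is at least its value at $\Theta^*$. Hence $c\|\Delta\|_{\rm F}^2\le\langle\tilde Y-F(\Theta^*),\Delta\rangle$.

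Entrywise, $\tilde Y-F(\Theta^*)=\zeta+\Xi+O(\Lambda\circ\Lambda+|N|)$. Also $\Delta-Q\Delta Q\in\mathcal T$, and
$$|\langle\Xi,\Delta\rangle|\le\sum_t\|\Delta^{(t)}\|_*\lesssim\sqrt{md}\,\|\Delta\|_{\rm F}.$$
With (D.2), this gives
$$\|\Delta\|_{\rm F}^2\lesssim|\langle\zeta,Q\Delta Q\rangle|+\{O_p(\sqrt{md})+\|N\|_{\rm F}\}\,\|\Delta\|_{\rm F}. \tag{D.3}$$

**■ Step 2. Case (i).** Take $N=0$. The array $\Lambda$ changes only the degree effects, so $\Theta^*$ is feasible with probability tending to one, and $\Delta=\Gamma$.

The array $J\Delta J$ has the form $(OC_tO^\top)_{t\le m}$, where $O$ has $\min(2d,n)$ orthonormal columns. Cover $O$ in spectral norm and $(C_t)$ in Frobenius norm. This shows that the arrays of this form in the unit ball have $\epsilon$-nets of size $(C/\epsilon)^{2nd+4md^2}$. By (F5) and $md\le n$, the supremum of $|\langle\zeta,\cdot\rangle|$ over them is $O_p(\sqrt{nd})$.

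Now (D.3) gives $\|\Gamma\|_{\rm F}^2=O_p(nd)$. Finally, $\tilde Q\delta\tilde Q=J\Gamma J$.

**■ Step 3. Case (ii).** Case (i) with $m=1$ shows that $\|\delta\|_{\rm F}=O_p(\sqrt n)=o_p(n\lambda_n)$. We have $U_0^\top\Theta U_0=nR$, $Q\Theta U_0=0$ and $Q\Theta Q=0$. With probability tending to one, the singular values of $U_0^\top\tilde\Theta U_0$ are at least $n\lambda_n/2$. Since $J\tilde\Theta J$ has rank at most $d$, the Schur complement of this block vanishes. Therefore
$$Q\tilde\Theta Q=Q\delta U_0(U_0^\top\tilde\Theta U_0)^{-1}U_0^\top\delta Q,\qquad \|Q\tilde\Theta Q\|_*\le\frac{2\|\delta\|_{\rm F}^2}{n\lambda_n}=o_p(\sqrt n).$$
The $d$th singular value of $J\tilde\Theta J$ is also at least $n\lambda_n/2$. Exchanging the roles of $\Theta$ and $\tilde\Theta$ thus gives $\|\tilde Q\delta\tilde Q\|_{\rm F}=\|\tilde Q\Theta\tilde Q\|_{\rm F}=o_p(\sqrt n)$.

Now take
$$N=Q\Lambda U_0(nR+U_0^\top\Lambda U_0)^{-1}U_0^\top\Lambda Q .$$
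This choice makes the Schur complement in $J\Theta^*J$ vanish, so that matrix has rank $d$. By (D.2), $\|N\|_*=O_p(1/\lambda_n)=o_p(\sqrt n)$. The rows of $Q$ have bounded $\ell_1$ norms, so the rows of $Q\Lambda U_0$ have Euclidean norms $O(\sqrt n\|\Lambda\|_{\max})$. Hence $\|N\|_{\max}=O_p\{\log n/(n\lambda_n)\}=o_p(1)$, and $\Theta^*$ is feasible with probability tending to one.

By (F4), $\|\zeta\|_2\le\|\xi\|_2+C\|\Lambda\|_{\rm F}=O_p(\sqrt n)$. Therefore
$$|\langle\zeta,Q\Delta Q\rangle|\le\|\zeta\|_2\,\|Q\tilde\Theta Q-N\|_*=o_p(n).$$
Now (D.3) gives $\|\Delta\|_{\rm F}=o_p(\sqrt n)$, and $\Gamma=\Delta+N$. ∎

### D.2 Completing the proof

**■ Step 1. Expansion.** Let $\mu=\mathbb E(Y\mid\tilde A)$ and $\eta=Y-\mu$. Given $\tilde A$, the $\eta_e$ are independent, centered and bounded. Taylor's theorem gives, for $e=(t,i,j)\in\mathcal E$,
$$\mu_e=-\delta_e+O(\delta_e^2),\qquad h_ih_j(\delta_e+\mu_e)=g_e\mu_e^2+O(|\delta_e|^3).$$
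Put $S_n=2\sum_eh_ih_j\eta_e$ and $B_3=\sum_{t,i,j}|\delta_{ij}^{(t)}|^3$. Then
$$mn^2(\hat\tau-\tau)=S_n+\sum_t\mathrm{tr}\,\delta^{(t)}+\big\{\langle g,\mu\circ\mu\rangle-\mathcal Q^\circ(Y)\big\}+O(B_3). \tag{D.4}$$
The trace term is $O(\sqrt{md}\,\|\delta\|_{\rm F})$. Since $\delta$ is bounded, $|\delta|^3\lesssim|\Lambda|^3+\Gamma^2$ entrywise. Thus $B_3\lesssim O_p(m\sqrt n)+\|\Gamma\|_{\rm F}^2$.

**■ Step 2. The quadratic term.** We split the term in braces into three differences. The array $\mu+\delta$ equals $\delta$ on the diagonal and is $O(\delta^2)$ elsewhere. So, by (D.2),
$$|\langle g,\mu\circ\mu\rangle-\mathcal Q(\mu)|\lesssim\|\tilde Q\mu\tilde Q\|_{\rm F}^2\lesssim\|\tilde Q\delta\tilde Q\|_{\rm F}^2+O_p(m)+\|\Gamma\|_{\rm F}^2+B_3 .$$

Let $\mathbf K$ be the symmetric matrix of $\mathcal Q$ in the variables $(Z_e)$. It is determined by $\tilde A$, and $\|\mathbf K\|_2\lesssim1$. With $\bar Z=Z-\tilde QZ\tilde Q$, we have $\mathcal Q(Z)=\langle g,\bar Z\circ(2Z-\bar Z)\rangle$. The map $Z\mapsto\bar Z$ has rank $O(mn)$, and hence so does $\mathbf K$. It follows that $\|\mathbf K\|_{\rm F}^2\lesssim mn$ and $\sum_e|\mathbf K_{ee}|\le\|\mathbf K\|_*\lesssim mn$. Therefore
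$$|\mathcal Q(\mu)-\mathcal Q^\circ(\mu)|\le\sum_e|\mathbf K_{ee}|\mu_e^2\lesssim mn\|\Lambda\|_{\max}^2+\|\Gamma\|_{\rm F}^2=O_p(m\log n)+\|\Gamma\|_{\rm F}^2 .$$

Let $\mathbf K^\circ$ be $\mathbf K$ with its diagonal removed. Then
$$\mathcal Q^\circ(Y)-\mathcal Q^\circ(\mu)=2\eta^\top\mathbf K^\circ\mu+\eta^\top\mathbf K^\circ\eta .$$
Given $\tilde A$, this has mean zero and variance $O(\|\delta\|_{\rm F}^2+mn)$.

**■ Step 3. The remainder.** In case (i), $\|\delta\|_{\rm F}^2=O_p(mn+nd)$. By Lemma D.1, the terms of (D.4) other than $S_n$ total
$$O_p(nd+m\sqrt{nd}+d\sqrt{mn})=O_p(nd+m\sqrt{nd}).$$
In case (ii) they total $o_p(n)$. Dividing by $mn^2$ gives the stated remainders.

**■ Step 4. Normality.** Given $\tilde A$, the sum $S_n$ has independent bounded terms and variance
$$v_n=4\sum_e\frac{F_e(\theta_e)\{1-F_e(\theta_e)\}}{F_e'(\tilde\theta_e)^2}\asymp mn^2 .$$
Lyapunov's theorem gives $S_n/\sqrt{v_n}\xrightarrow{\mathcal L}\mathrm N(0,1)$. Moreover,
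$$|m^2n^4\hat\sigma^2-v_n|\lesssim\sum_e|\delta_e|\le n\sqrt m\,\|\delta\|_{\rm F}=o_p(mn^2).$$
So $Z_n=S_n/(mn^2\hat\sigma)$ is asymptotically standard normal. In case (ii), apply this step to the sum of the $m$ layer-wise versions of $S_n$. ∎

## E Proofs of Theorems 4.1–4.4

**Proof of Theorem 4.2.** Proposition 4.1(i) gives
$$n\sqrt m\,\mathrm{Rem}_n=O_p\big(d/\sqrt m+\sqrt{md/n}\big).$$
So the pooled estimator is a Wald pair when $d^2/m\to0$.

Otherwise, pass to a subsequence on which $k\ge c_1\sqrt m$ for some $c_1>0$. Suppose $(\hat\tau,\hat\sigma)$ is a Wald pair for $\mathcal P_{d,\lambda_n}$ with constant $K$. Fix $0<b\le c_0c_1/2$, and let $\gamma_s^2=sb/(kn\sqrt m)$ for $s=1,2$. Then $\gamma_s^2\le c_0/(mn)$ and $k\gamma_s\to0$. Proposition 3.2 and the triangle inequality give
$$\mathrm{TV}(P_{\gamma_1},P_{\gamma_2})\le Cb^2+o(1).$$

Since $\lambda_n=o(\gamma_s)$, Proposition 3.1 shows that $\Pi_{\gamma_s}(\mathcal P_{d,\lambda_n})\to1$. It also shows that $n\sqrt m(\tau-1)\to s\kappa b/4$ in $\Pi_{\gamma_s}$-probability. The limits in Definition 1 hold along every sequence, hence uniformly, and so they hold under both priors.

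Consider the event $\Omega=\{n\sqrt m(\hat\tau-1)\le3\kappa b/8\}$, and ignore sets of vanishing probability. Under the first prior, $\Omega$ contains $\{\hat\tau\le\tau\}$. Under the second, $\Omega$ implies $(\hat\tau-\tau)/\hat\sigma\le-\kappa b/(9K)$. With $\Phi$ the standard normal distribution function, it follows that
$$\tfrac12-\Phi\{-\kappa b/(9K)\}\le Cb^2 .$$
This is false for small $b$. Hence no Wald pair exists for $\mathcal P_{d,\lambda_n}$, or for the larger class $\mathcal P_d$. ∎

**Proof of Theorem 4.1.** Existence is Proposition 4.1(ii). Nonexistence is the last assertion of Theorem 4.2 with $m$ and $d$ fixed. ∎

**Proof of Theorem 4.3.** The hypotheses give $d\le\sqrt n$ and $\sqrt d/n^{3/2}\le1/(n\sqrt m)$. Proposition 4.1(i) holds along every admissible sequence, which gives the upper bound uniformly.

For the lower bound, first compare $hh^\top$ with $\{1+c/(n\sqrt m)\}hh^\top$ in all layers. The Kullback–Leibler divergence is $O(c^2)$, so $\epsilon^*\gtrsim1/(n\sqrt m)$.

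Next take $\gamma^2=a/(mn)$ with a small constant $a$. Since $k\le m$, we have $k\gamma\to0$, and Proposition 3.2 gives
$$\mathrm{TV}(P_\gamma,P_0)\le Ca^2+C\sqrt{k/n}\le1/2 .$$
By Proposition 3.1, $\beta\asymp d/(mn)$ and $\tau=1+\beta/4+o_p(\beta)$ under $\Pi_\gamma$. If $\epsilon^*<\beta/10$, then for some estimator the event $\{\hat\tau>1+\beta/8\}$ has probability at most $0.1$ under $P_0$ and at least $0.9-o(1)$ under $P_\gamma$. This contradicts the total variation bound. ∎

**Proof of Theorem 4.4.** Let $\varrho$ be the supremum in the statement, and take $\gamma^2=c_0/\{n\sqrt{m(k+D)}\}$. Then $|\mathbb E_{P_0}f-1|\le\varrho$ and $\mathrm{var}_{P_0}(f)\le\varrho^2$. Averaging over $\Pi_\gamma$ gives $|\mathbb E_{P_\gamma}f-1-\beta/4|\le\varrho$. Proposition 3.3 now yields $\beta/4\le3\varrho$, and $\beta\asymp k\gamma^2$ by Proposition 3.1. ∎

## F Technical lemmas

For (F1) see O'Donnell (2014, Chapter 9). For the other inequalities see Vershynin (2018, Chapters 2, 4, 5, 6 and 8). Throughout, $r\ge1$.

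**(F1) Hypercontractivity.** A polynomial $f$ of degree $s$ in independent signs satisfies $\|f\|_{L^r}\le r^{s/2}\|f\|_{L^2}$.

**(F2) Hanson–Wright inequality.** For independent vectors $\varepsilon,\varepsilon'$ of independent signs, $\|\varepsilon^\top G\varepsilon'\|_{L^r}\lesssim\sqrt r\|G\|_{\rm F}+r\|G\|_2$.

**(F3) Talagrand's inequality.** A convex $L$-Lipschitz function $f$ of independent signs satisfies $\|f-\mathbb Ef\|_{L^r}\lesssim L\sqrt r$.

**(F4) Random matrices.** Let $G$ be $p\times q$ with independent, centered, uniformly bounded entries, or symmetric with such entries on and above the diagonal. Then $\|G\|_2$ has $L^r$ norm $O(\sqrt p+\sqrt q+\sqrt r)$. If the entries are independent signs and $q=o(p)$, then $\|G^\top G/p-I_q\|_2=o_p(1)$.

**(F5) Hoeffding's and Dudley's inequalities.** Let $\xi$ have independent, centered, uniformly bounded coordinates. Then $\langle\xi,v\rangle$ is sub-Gaussian with variance proxy $O(\|v\|_2^2)$. If a set $\mathcal S$ in a ball of bounded radius about zero has $\epsilon$-nets of size $(C/\epsilon)^N$ for all $\epsilon\le1$, then $\mathbb E\sup_{v\in\mathcal S}|\langle\xi,v\rangle|\lesssim\sqrt N$.
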